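# Stacked Soft-Thresholding Networks Are Universal Approximators for Equivariant Linear Learning from Nondegenerate Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural circuits learn many different transformations with synapses that see only local activity. Similarity matching has explained several of them, one objective function and one circuit at a time. Here we show that a single circuit suffices: the soft-thresholding network of Pehlevan and Chklovskii, with afferent gains of either sign. We consider tasks that assign a linear filter, up to rotation of its output, to the joint covariance of several input streams. The assignment must be continuous and independent of the orthonormal basis used in each stream. On any compact set of nonsingular covariances, every such task is approximated uniformly by a feedforward stack of these circuits, if thresholds may depend on the total activity of upstream populations. We also characterize exactly the tasks for which constant thresholds suffice. In the online setting, all populations learn simultaneously, and neural activity settles between samples. We prove that every stack with enough neurons reaches its offline solution from almost every initialization, on every input sequence whose empirical covariance converges. Nonsingularity can be dropped for up to three streams, but not for four.

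## 1 Introduction

A sensory circuit must adapt to the statistics of its inputs, although each synapse observes only the two neurons it connects. Oja showed that such a local rule can find a principal component [1]. How much more can be learned in this way?

Pehlevan and Chklovskii [2] approached this question through objective functions that depend only on the pairwise similarities of activity patterns. They derived three Hebbian/anti-Hebbian networks, which soft-threshold, hard-threshold and equalize the eigenvalues of the input covariance. Later work added self-calibrating thresholds [3], deep architectures [4], canonical correlation analysis (CCA) [5] and reduced-rank regression [6]. The closest general framework covers a class of symmetric generalized eigenvalue problems, using multicompartment neurons and non-Hebbian plasticity [7].

This literature leaves two gaps:

1. Each new class of computations needs its own derivation. The reach of the approach as a whole is unknown.
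2. Deriving a network from an objective does not show that the network optimizes it. For the principal subspace network, linear stability is known [8], as is global convergence of continuous-time models with separated [9] or matched [10] timescales. These results do not cover an online network whose inputs come from other networks that are still learning.

We address both gaps. Our starting point is that the soft-thresholding network applies a rectifier to a *similarity matrix*. A stack of such networks is linear in each sample, but it acts on the input statistics as a deep rectifier network with matrix-valued units. We prove the following:

1. **Universality.** Stacks approximate every continuous, rotation-equivariant linear learning task on a compact set of covariances, provided these are nonsingular or there are at most three streams. General tasks use activity-dependent thresholds (Theorem 1). For polynomial tasks on well-conditioned inputs, O(log²(1/ε)) populations with constant thresholds give accuracy ε in every dimension (Theorem 2).
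2. **Limits.** With constant thresholds, one hidden layer is not universal once singular covariances are allowed. For four linearly dependent streams, some tasks are beyond every stack and every convex-concave quadratic similarity objective (Theorem 3).
3. **Learning.** Given enough neurons and a convergent input covariance, the online algorithm reaches the offline solution of any stack from almost every initialization (Theorem 4).

Theorem 5, our main result, combines universality and learning. Section 2 treats the offline setting, Section 3 treats the online setting, and Section 4 gives small exact circuits.

## 2 Universality in the offline setting

This Section defines tasks and stacks and states three Theorems. All proofs are in the Supplementary Material. We write ‖·‖ for the spectral norm. For symmetric $Z$, the matrix $Z_+$ is obtained by setting the negative eigenvalues to zero.

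### 2.1 Linear learning tasks

Each sample $x_t=(x_t^1,\dots,x_t^s)\in\mathbb R^n$ consists of $s$ streams, of dimensions $n_1,\dots,n_s$. Let $E_i$ be the coordinate projector onto stream $i$. A matrix is *block-diagonal* if it commutes with every $E_i$. Put $X=[x_1,\dots,x_T]$, with $T\ge n$, and $C=XX^\top/T$.

A linear output $Y=FX$ is specified, up to rotation, by $Q=F^\top F$. Write $X=\sqrt T\,C^{1/2}V^\top$ with $V^\top V=I$. Then

$$Y^\top Y/T=VGV^\top,\qquad G=C^{1/2}QC^{1/2}.$$

We therefore represent the similarity matrix of $Y$ by the $n\times n$ matrix $G$. Stream $i$ is represented by $K_i=C^{1/2}E_iC^{1/2}$, and $\sum_iK_i=C$.

Let $\mathcal C$ be a compact set of positive semidefinite matrices, invariant under conjugation by block-diagonal orthogonal matrices. A **task** is a continuous map $C\mapsto Q(C)\succeq0$ on $\mathcal C$ such that, for $C,C'\in\mathcal C$,

$$RC=C'R\quad\Longrightarrow\quad R\,Q(C)=Q(C')\,R \tag{1}$$

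for every block-diagonal *orthogonal* $R$. In other words, the answer does not depend on the orthonormal basis used within each stream.

The task is **separable** if (1) holds for *every* block-diagonal $R$. Such a task processes uncorrelated parts of the input without regard to one another.

Whitening and least-squares prediction of one stream from another are separable tasks on nonsingular covariances. Projection onto the top $k$ principal components is a task when $\lambda_k>\lambda_{k+1}$ throughout $\mathcal C$. It is not separable in general, because the components compete for $k$ places.

### 2.2 Stacks of soft-thresholding populations

A **stack** is a list of populations $1,\dots,\ell$. The first $s$ are the input streams and the last is the output. Each population $p>s$ has $k_p$ neurons and solves

$$\min_{Y_p}\Big\|\sum_{q<p}w_{pq}Y_q^\top Y_q-Y_p^\top Y_p-\alpha_pTI_T\Big\|_F^2 . \tag{2}$$

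The gains $w_{pq}$ are real numbers. With one afferent of unit gain, (2) is the soft-thresholding objective of [2]. The threshold is

$$\alpha_p=a_p+\sum_{q<p}b_{pq}\operatorname{Tr}G_q,\qquad a_p>0,\quad b_{pq}\ge0,$$

where $\operatorname{Tr}G_q$ is the mean squared activity of population $q$. Activity-dependent thresholds were proposed in [2] and developed in [3]. We call the thresholds **constant** if all $b_{pq}$ vanish.

The positive semidefinite matrix nearest to $Z$ in Frobenius norm is $Z_+$. Hence the solution of (2) is

$$G_i=K_i\quad(i\le s),\qquad G_p=\Big(\sum_{q<p}w_{pq}G_q-\alpha_pI\Big)_+\quad(p>s), \tag{3}$$

provided $k_p\ge\operatorname{rank}G_p$. The choice $k_p=n$ always suffices. Note that a stack is specified by population-level constants only. No individual synapse is prescribed.

### 2.3 Approximation of tasks

**Theorem 1.** *Assume that every $C\in\mathcal C$ is nonsingular, or that $s\le3$. For every task $Q$ and every $\varepsilon>0$, there is a stack with*

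$$\sup_{C\in\mathcal C}\big\|G_\ell(C)-C^{1/2}Q(C)C^{1/2}\big\|\le\varepsilon. \tag{4}$$

*If $Q$ is separable, the thresholds can be constant.*

*Conversely, in the nonsingular case, every uniform limit of stack outputs comes from a task. Every uniform limit of outputs with constant thresholds comes from a separable task.*

Call a product of factors from $C,E_1,\dots,E_s$ a *word*. A task is *polynomial* if it is a fixed linear combination of words. Polynomial tasks are separable.

**Theorem 2.** *Let $Q$ be a polynomial task, and assume $cI\preceq C\preceq I$ on $\mathcal C$, with $c>0$. For $0<\varepsilon<1/2$, (4) is achieved by $O(\log^2(1/\varepsilon))$ populations with constant thresholds. The implied constant depends only on the polynomial, $s$ and $c$. The same gains and thresholds work for all $n_1,\dots,n_s$.*

### 2.4 Limits of universality

A stack has *one hidden layer* if every non-input population other than the output receives afferents only from the input streams.

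To include recurrent interneurons, we define a *similarity game*. Its objective is a linear combination of the quantities $\operatorname{Tr}(H_pH_q)$ and $\operatorname{Tr}H_p$, where $H_p=Y_p^\top Y_p/T$. The objective is minimized over some of the non-input $H_p$, in which it is jointly convex, and maximized over the rest, in which it is jointly concave. The numbers of populations and neurons are unrestricted. All three objectives of [2] have this form. A game has an output if saddle points exist and all of them share the same $H_\ell$.

**Theorem 3.**

*(a) Let $s=n_1=n_2=2$ and $\mathcal C=\{0\preceq C\preceq I\}$. The polynomial task $Q=E_1CE_2CE_1$ cannot be approximated arbitrarily well by stacks with one hidden layer and constant thresholds.*

*(b) For $s=4$, there are a polynomial task and a singular covariance at which every stack, and every similarity game that has an output, makes an error of at least $1/2$ in spectral norm.*

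## 3 Online learning in Hebbian/anti-Hebbian stacks

### 3.1 Neural dynamics and learning rules

We apply the online algorithm of [2] to each objective (2). Fix a population $p$ and denote its activity by $y_t=y_t^p$. Collect its afferent activities in $\xi_t=(y_t^1,\dots,y_t^{p-1})$, where $y_t^i=x_t^i$ for $i\le s$. Put

$$J=\operatorname{diag}(w_{p1}I,\dots,w_{p,p-1}I),\qquad \theta_t=a_p+\sum_{q<p}b_{pq}\|y_t^q\|^2 .$$

The algorithm is

$$y_t=M_{t-1}^{-1}A_{t-1}J\xi_t,\qquad A_t=A_{t-1}+y_t\xi_t^\top,\qquad M_t=M_{t-1}+y_ty_t^\top+\theta_tI. \tag{5}$$

An *initialization* consists of an arbitrary $A_0$ and a symmetric $M_0\succ0$ for each population.

To implement (5), let $D_i=M_{ii}$. Dividing row $i$ of $A$ by $D_i$ gives the afferent weights $W^{pq}$, $q<p$. Dividing the off-diagonal entries in row $i$ of $M$ by $D_i$ gives the lateral weights $W^{pp}$, with $W^{pp}_{ii}=0$.

Each sample is processed in two phases. First, the activities settle under

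$$y\leftarrow(1-\eta)y+\eta\Big(\sum_{q<p}w_{pq}W^{pq}y^q-W^{pp}y\Big).$$

This iteration converges to the value in (5) for $0<\eta<2/k_p$, because the eigenvalues of $\operatorname{diag}(D)^{-1}M$ lie in $(0,k_p]$. As in [2], we assume it is run to convergence. Second, the synapses are updated:

$$D_i\leftarrow D_i+\theta_t+y_i^2,\qquad W^{pq}_{ij}\leftarrow W^{pq}_{ij}+\frac{y_iy_j^q-(\theta_t+y_i^2)W^{pq}_{ij}}{D_i},$$

for $q\le p$, excluding self-connections. With constant thresholds, these are the local rules of [2]. Otherwise each population also receives one shared scalar, $\theta_t$.

### 3.2 Global convergence

By (5), $y_t^p=F_t^px_t$, where the filter $F_t^p$ is determined by the weights before sample $t$. Let $Q_p=C^{-1/2}G_p(C)C^{-1/2}$, using the pseudoinverse if $C$ is singular.

**Theorem 4.** *Let $x_1,x_2,\dots$ be any sequence with $XX^\top/T\to C$. Fix any stack with $k_p\ge\operatorname{rank}G_p(C)$ for all $p$, and run (5) in all non-input populations simultaneously. For Lebesgue-almost every initialization and every $p$,*

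$$C^{1/2}(F_t^p)^\top F_t^p\,C^{1/2}\to G_p(C),\qquad \frac1T\big\|Y_p^\top Y_p-X^\top Q_pX\big\|_F\to0 .$$

The samples need not be bounded or independent. Eigenvalues may be repeated or may equal a threshold.

**Theorem 5 (universal learning).** *Assume that every $C\in\mathcal C$ is nonsingular, or that $s\le3$. For every task $Q$ and every $\varepsilon>0$, there is a stack, with $n$ neurons per non-input population, that has the following property. For every sequence with $XX^\top/T\to C\in\mathcal C$ and almost every initialization, its online outputs satisfy*

$$\limsup_{T\to\infty}\frac1T\big\|Y_\ell^\top Y_\ell-X^\top Q(C)X\big\|\le\varepsilon .$$

*If $Q$ is separable, the thresholds can be constant.*

*Remark 1.* The exceptional initializations may depend on the sequence. Suppose the input is stationary and ergodic with finite second moments, and the initialization is drawn independently from a density. Then, by the ergodic theorem and Fubini's theorem, the conclusions hold with probability one.

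## 4 Worked examples

Some tasks are solved exactly by small stacks with constant thresholds. Theorem 4 applies to each of them.

**Hard-thresholding and equalization.** Let $s=1$, and suppose $C$ has no eigenvalue in $(u,v)$, where $0<u<v$. Two hidden populations compute $(C-uI)_+$ and $(C-vI)_+$. Give the output any threshold $a>0$ and the afferent gains

$$\frac{v+a}{v-u},\qquad-\frac{u+a}{v-u}.$$

An eigenvalue $\lambda\le u$ is sent to $0$, and an eigenvalue $\lambda\ge v$ is sent to $\lambda$. With the gains $\pm(\beta+a)/(v-u)$ instead, the latter eigenvalues are all sent to $\beta>0$. Thus, given a spectral gap, both computations for which [2] used recurrent interneurons have convergent feedforward implementations.

**Adaptive CCA.** Let $s=2$, and suppose each stream has covariance at least $cI$. Four hidden populations provide the projectors onto the ranges of $K_1$ and $K_2$:

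$$\Pi_i=\frac3c\Big[\big(K_i-\tfrac c3I\big)_+-\big(K_i-\tfrac{2c}3I\big)_+\Big].$$

The eigenvalues of $\Pi_1+\Pi_2$ that exceed $1$ are $1+\rho_j$, where the $\rho_j$ are the nonzero canonical correlations. For $\rho\ge0$, a fifth population computes $(\Pi_1+\Pi_2-(1+\rho)I)_+$. Up to rotation, it outputs the sum of each canonical pair with $\rho_j>\rho$, scaled to variance $\rho_j-\rho$.

## 5 Discussion and conclusions

For nonsingular inputs, the only restrictions on the linear filters that stacks can approximately learn are continuity and the rotational symmetry of the objectives. Within that class, a new computation does not require a new plasticity rule or neuron model. It requires only a suitable number of populations, with suitable gains and thresholds. The synapses then organize themselves from random initial values.

The classical approximation theorem for neural networks [11] asserts that good weights exist. Theorem 5 also shows that a fixed unsupervised rule finds them, for every environment in the class. Eigenvalue rectification has been used as a layer in networks trained by backpropagation [12]. Here it is produced by plasticity.

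The results have several limitations:

1. We give no convergence rate, and the constructions may use large gains that nearly cancel.
2. We prove convergence of similarities, without claiming that the orientation of a population's code converges.
3. As in [2], the signs of activities and weights are unconstrained.
4. Theorem 4 concerns feedforward stacks. It does not cover the recurrent interneuron networks of [2].

# Supplementary Material

## I. MATRIX FUNCTIONS GENERATED BY STACKS

The Jordan product is $Z\circ Z'=(ZZ'+Z'Z)/2$. We use three classical results.

- **Cohn's theorem** [13]. Let $\Omega$ be a nonempty product of noncommuting variables, at most three of them distinct. Then $\Omega$ plus its reverse can be formed from these variables by Jordan products and linear combinations.
- **First fundamental theorem for $O(d)$** [14]. Every invariant linear functional on a tensor power of $\mathbb R^d$ is a linear combination of complete pairwise contractions.
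- **Kaplansky's Stone–Weierstrass theorem** [15]. Let $\mathcal B$ be a unital C\*-algebra of type I. A C\*-subalgebra that contains the unit and separates the pure states of $\mathcal B$ equals $\mathcal B$.

Let $\mathcal V$ be the uniform closure on $\mathcal C$ of the linear span of all functions $G_p(C)$, over all stacks. Define $\mathcal V_0$ in the same way, using constant thresholds only.

**Lemma 1.** *Both $\mathcal V$ and $\mathcal V_0$ are closed under Jordan products, under $(Z,Z')\mapsto ZZ'Z$, and under $Z\mapsto g(Z)$ for continuous $g$ with $g(0)=0$. Moreover, $Z,Z'\in\mathcal V$ implies $(\operatorname{Tr}Z')Z\in\mathcal V$.*

*Proof.* Finitely many stacks can be merged into one. So if $Z$ is in the linear span, then so are $(\pm Z-aI)_+$ for all $a>0$. Linear combinations of the functions $(\pm z-a)_+$ approximate $g$ uniformly on bounded intervals. Hence $g(Z)$ lies in the closure. This extends to all $Z$ in the closure, since $Z\mapsto g(Z)$ is uniformly continuous on bounded sets.

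Taking $g(z)=z^2$ and polarizing gives Jordan products. Further, $ZZ'Z=2Z\circ(Z\circ Z')-Z^2\circ Z'$.

For the last claim, by linearity and continuity it suffices to take $Z=G_r$ and $Z'=G_q$. Choose a square $[0,d]^2$ that contains all pairs formed by an eigenvalue of $G_r(C)$ and $\operatorname{Tr}G_q(C)$. Consider the continuous functions $h(z,\tau)$ on this square such that $h(0,\tau)=0$ and $h(G_r,\operatorname{Tr}G_q)\in\mathcal V$.

These functions form a closed algebra, because the corresponding matrices commute. The algebra contains $z$ and $(z-a-b\tau)_+$ for all $a,b>0$. These separate the points with $z>0$ and have no common zero there. By the Stone–Weierstrass theorem, the algebra contains $\tau z$. ∎

**Lemma 2.** *Every task is a uniform limit of linear combinations of terms*

$$(\operatorname{Tr}\Omega_1)\cdots(\operatorname{Tr}\Omega_r)\,(\Omega+\Omega^\top),$$

*where $\Omega$ and the $\Omega_j$ are words. For a separable task, $r=0$ suffices.*

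*Proof.* Approximate $Q$ by a symmetric matrix $\tilde Q$ whose entries are polynomials in the entries of $C$. Average $R^\top\tilde Q(RCR^\top)R$ over block-diagonal orthogonal $R$. By (1), this does not increase the error.

After averaging, $v^\top\tilde Q(C)v$ is an invariant polynomial in $(C,v)$, quadratic in $v$. Apply the first fundamental theorem to each factor $O(n_i)$. The polynomial is then a linear combination of complete contractions of blocks of $C$ and two blocks of $v$. Each contraction consists of closed chains, which are traces of words, and one open chain $v^\top\Omega v$. This proves the first claim.

Now let $Q$ be separable. Within the algebra of continuous functions $\mathcal C\to\mathbb C^{n\times n}$, let $\mathcal A$ be the C\*-algebra generated by the words. Let $\mathcal B$ be generated by $\mathcal A$ and $Q$. Both contain $I=\sum_iE_i$. The irreducible representations of $\mathcal B$ have dimension at most $n$, so $\mathcal B$ is of type I.

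Fix $C,C'\in\mathcal C$. Suppose a $2n\times2n$ matrix commutes with $C\oplus C'$ and with every $E_i\oplus E_i$. Applying (1) to the real and imaginary parts of its four $n\times n$ blocks shows that it commutes with $Q(C)\oplus Q(C')$. By the double commutant theorem, $Q$ agrees with an element of $\mathcal A$ at both $C$ and $C'$. Hence $\mathcal A$ and $\mathcal B$ have the same restriction to every pair of points.

A pure state of $\mathcal B$ extends to a pure state of the ambient algebra, so it has the form $Z\mapsto v^*Z(C)v$. Two such states that agree on $\mathcal A$ therefore agree on $\mathcal B$. Kaplansky's theorem gives $Q\in\mathcal A$. Taking real parts and symmetrizing completes the proof. ∎

## II. PROOFS OF THEOREMS 1 AND 2: APPROXIMATION

**Proof of Theorem 1.** We first show that, for every word $\Omega$,

$$C^{1/2}(\Omega+\Omega^\top)C^{1/2}\in\mathcal V_0, \tag{S.1}$$

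and that $\operatorname{Tr}\Omega$ is either constant or the trace of an element of $\mathcal V_0$.

1. *Suppose $s\le3$.* Inserting $I=\sum_iE_i$ writes $C^{1/2}\Omega C^{1/2}$ as a sum of nonempty products of the $K_i$. Cohn's theorem and Lemma 1 give (S.1). If $\Omega$ contains no factor $C$, its trace is constant. Otherwise $\operatorname{Tr}\Omega$ is a sum of traces of products of the $K_i$. Each of these is half the trace of the product plus its reverse.

2. *Suppose every $C$ is nonsingular.* By compactness, the eigenvalues of $C=\sum_iK_i$ are bounded away from zero. Lemma 1 gives $C^{\pm1/2}\in\mathcal V_0$, and then $E_i=C^{-1/2}K_iC^{-1/2}\in\mathcal V_0$. Every $E_i$ is a polynomial in the single matrix $N=\sum_i iE_i$. Hence every word is a polynomial in just two symmetric elements, $C$ and $N$, whatever the value of $s$. Cohn's theorem gives $\Omega+\Omega^\top\in\mathcal V_0$, and both claims follow.

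By Lemmas 1 and 2, the target $G=C^{1/2}QC^{1/2}$ lies in $\mathcal V$. If $Q$ is separable, it lies in $\mathcal V_0$.

Choose a finite linear combination $Z$ of population matrices with $\|Z-G\|\le\varepsilon/2$ on $\mathcal C$. Add the output population $G_\ell=(Z-\tfrac\varepsilon2I)_+$. Since $Z\succeq-\tfrac\varepsilon2I$, we have $\|G_\ell-Z\|\le\varepsilon/2$. This proves (4).

For the converse, let $R$ be block-diagonal with $RC=C'R$. For symmetric matrices, $RZ=Z'R$ implies $Rg(Z)=g(Z')R$ for every function $g$. Hence $RK_i(C)=K_i(C')R$.

Induction on (3) now gives $RG_p(C)=G_p(C')R$, as long as the thresholds at $C$ and $C'$ agree. They agree if they are constant. They also agree if $R$ is orthogonal, since the preceding traces are then equal. Finally, continuity, positivity and these relations pass to uniform limits $G$, and from there to $Q=C^{-1/2}GC^{-1/2}$. ∎

**Proof of Theorem 2.** Two populations provide the identity:

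$$I=\frac3c\Big[\big(C-\tfrac c3I\big)_+-\big(C-\tfrac{2c}3I\big)_+\Big].$$

After that, one population computes $(Z+\beta I)_+$ for any real $\beta$ and any linear combination $Z$ of earlier populations. So if a scalar rectifier network with $r$ units computes $g$, then $r$ populations provide $g(Z)$.

Yarotsky [16] showed that $O(\log(1/\delta))$ rectifier units approximate $z^2$ within $\delta$ on a fixed bounded interval. By polarization, $O(\log(1/\delta))$ populations approximate a Jordan product of bounded matrices within $\delta$ in spectral norm.

Since $\|I-C\|\le1-c$, the binomial series for $C^{\pm1/2}$ can be truncated after $d=O(\log(1/\delta))$ terms with error $\delta$. Compute the powers of $I-C$ by successive approximate Jordan products. The $j$th power has error at most $j\delta$, and the series coefficients have modulus at most one. Thus $O(\log^2(1/\delta))$ populations provide $C^{\pm1/2}$ with error $O(d^2\delta)$.

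Case 2 of the preceding proof builds the target from $C^{\pm1/2}$ and the $K_i$ by a fixed number of Jordan products and linear combinations. These operations are Lipschitz on bounded sets, with constants independent of dimension. Take $\delta$ to be a small constant times $\varepsilon^2$, and add the output population as before. ∎

## III. PROOF OF THEOREM 3: LIMITS

Both parts use streams $x^i=K_i^{1/2}u$ that are driven by one source $u\in\mathbb R^d$ with identity covariance. Here the $K_i\succeq0$ are arbitrary $d\times d$ matrices. The input similarities are $VK_iV^\top$ for a $T\times d$ isometry $V$, so we may evaluate (3) on these $d\times d$ matrices.

**(a)** Take $d=2$. The pairs $K_1,K_2\succ0$ with $K_1+K_2\prec I$ form an open set, and their covariances lie in $\mathcal C$. The target is $K_1K_2K_1\succ0$.

On a closed ball in this set, a sufficiently accurate output is positive definite, so its final rectification has no effect. The output is then a finite sum of continuous functions of the form $f(wK_1+w'K_2)$.

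Let $\partial_{i,H}$ denote differentiation in $K_i$ along a symmetric matrix $H$. In the sense of distributions, every function of that form is annihilated by

$$\partial_{1,H}\partial_{2,H'}-\partial_{1,H'}\partial_{2,H}.$$

The same therefore holds for uniform limits of their sums. However, this operator sends $K_1K_2K_1$ to the double commutator $[[H,H'],K_1]$. In dimension two, this is nonzero whenever $[H,H']\ne0$ and $K_1$ is not scalar. This is a contradiction.

**(b)** We use the classical example showing that Cohn's theorem fails for four variables. Take $d=8$. With the real Pauli matrices $\sigma_x$ and $\sigma_z$, set

$$\gamma_1=\sigma_x\otimes I\otimes I,\quad\gamma_2=\sigma_z\otimes\sigma_x\otimes I,\quad\gamma_3=\sigma_z\otimes\sigma_z\otimes\sigma_x,\quad\gamma_4=\sigma_z\otimes\sigma_z\otimes\sigma_z .$$

These matrices are symmetric, square to $I$, and anticommute. Put $K_i=(I+\gamma_i)/2$ and $\omega=\gamma_1\gamma_2\gamma_3\gamma_4$. Then $\omega$ is symmetric, $\omega^2=I$, and $\operatorname{Tr}\omega=\operatorname{Tr}(\omega\gamma_i)=0$.

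The sum $\sum_iK_i$ has eigenvalues $1$ and $3$, so $I$ is a polynomial in it with no constant term. Hence the projector $(I+\omega)/2$ equals $f(K_1,\dots,K_4)$ for a reversal-symmetric polynomial $f$ with no constant term.

For a general covariance, $f(K)=C^{1/2}\tilde fC^{1/2}$, where $\tilde f$ is a symmetric combination of words. Thus $Q=\tilde fC\tilde f$ is a polynomial task. Its target $f(K)^2$ equals $(I+\omega)/2$ at our input.

The space

$$\mathcal S=\operatorname{span}\{I_T,\ VV^\top,\ V\gamma_1V^\top,\dots,V\gamma_4V^\top\}$$

is closed under squares, and hence under all spectral functions. It is orthogonal to $V\omega V^\top$. That matrix has nuclear norm $8$ and inner product $4$ with the target. So the target is at spectral distance at least $1/2$ from $\mathcal S$. By (3), all stack outputs lie in $\mathcal S$.

For games, we adapt the projection argument used for semidefinite programs in [17]. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. It preserves positive semidefiniteness: if $H\succeq0$ and $Z=(-\Pi H)_+\in\mathcal S$, then

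$$-\|Z\|_F^2=\langle\Pi H,Z\rangle=\langle H,Z\rangle\ge0 .$$

Let $\Lambda_p(H)$ be the gradient of the objective in $H_p$, with the sign reversed for maximized populations. The saddle points are characterized by

$$H_p\succeq0,\qquad\Lambda_p(H)\succeq0,\qquad\sum_p\langle H_p,\Lambda_p(H)\rangle=0,$$

where $p$ runs over the non-input populations. Each $\Lambda_p$ is a linear combination of $I_T$ and the $H_q$, and $\Pi$ fixes the inputs. Therefore $\Lambda_p(\Pi H)=\Pi\Lambda_p(H)$.

Convexity-concavity gives $\sum_p\langle H_p-\Pi H_p,\Lambda_p-\Pi\Lambda_p\rangle\ge0$. At a saddle point, this says that $\sum_p\langle\Pi H_p,\Pi\Lambda_p\rangle\le0$. Every term of this sum is nonnegative, so the sum vanishes and $\Pi H$ is also a saddle point. If the game has an output, then $H_\ell=\Pi H_\ell\in\mathcal S$. ∎

## IV. TWO LEMMAS ON DYNAMICS

The first lemma is a form of the standard cone argument for unstable equilibria. It allows an orbit to drift along a continuum of them.

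**Lemma 3.** *Let $\Gamma$ be a compact set of fixed points of a $C^1$ map $\varphi$ on an open subset of Euclidean space. For $z\in\Gamma$, let $P(z)$ be a nonzero projector that is continuous in $z$ and commutes with $D\varphi(z)$. Suppose that, for some $\mu\ge1$,*

$$\|D\varphi(z)v\|\ge8\mu\|v\|\ \text{ on }\operatorname{ran}P(z),\qquad\|D\varphi(z)v\|\le\mu\|v\|\ \text{ on }\ker P(z).$$

*Let $\varphi_j\to\varphi$ in $C^1$ on a neighborhood of $\Gamma$. Then there are $\rho>0$ and $j_0$ with the following property. For each $i\ge j_0$, the points $z_i$ whose orbits $z_{j+1}=\varphi_j(z_j)$ stay within $\rho$ of $\Gamma$ for all $j\ge i$ form a null set.*

*Proof.* Define the cone $\mathcal N(z)=\{v:\|v-P(z)v\|\le\|P(z)v\|\}$. The map $D\varphi(z)$ stretches its vectors by a factor of at least $7/2$ and sends them into a cone eight times narrower.

By compactness, there is $\epsilon>0$ such that, whenever $z,z'\in\Gamma$, $\|z-z'\|\le\epsilon$ and $\|B-D\varphi(z)\|\le\epsilon$,

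$$v\in\mathcal N(z)\quad\Longrightarrow\quad Bv\in\mathcal N(z'),\quad\|Bv\|\ge3\|v\|. \tag{S.2}$$

In particular, $\operatorname{ran}P(z)\subset\mathcal N(z')$.

Choose $\delta\le\epsilon$, then $\rho\le\delta/4$, and then $j_0$, so that for all $j\ge j_0$:

- $D\varphi_j$ is within $\epsilon$ of $D\varphi(z)$ on the ball of radius $3\delta$ about each $z\in\Gamma$;
- $\varphi_j$ moves each point within $\rho$ of $\Gamma$ by at most $\delta/2$.

Take two trapped orbits $z_j$ and $z_j+v_j$, and let $\hat z_j\in\Gamma$ be a nearest point to $z_j$. Then $\|\hat z_{j+1}-\hat z_j\|\le\delta$ and $\|v_{j+1}-v_j\|\le\delta$.

Suppose $v_j\in\mathcal N(\hat z_j)$ and $\|v_j\|\le2\delta$. Apply (S.2) to the average of $D\varphi_j$ along the segment joining the two points. This gives $v_{j+1}\in\mathcal N(\hat z_{j+1})$ and $\|v_{j+1}\|\ge3\|v_j\|$. It follows that $\|v_j\|\le\delta/2$, and hence $\|v_{j+1}\|\le2\delta$. The hypothesis thus persists forever while the norm at least triples at each step. This forces $v_j=0$.

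Now fix a trapped point $z_i$ and a nonzero $v\in\operatorname{ran}P(\hat z_i)$. Any trapped point in the ball of radius $\rho$ about $z_i$ has its nearest points of $\Gamma$ within $3\rho$ of $\hat z_i$, so their cones contain $v$. Within this ball, each line parallel to $v$ therefore contains at most one trapped point. The trapped set is compact, so Fubini's theorem shows that it is null. ∎

The second lemma describes the averaged dynamics of one population with $k$ neurons. Fix $\alpha>0$, a symmetric $J$, and a matrix $\Phi$ with $n$ columns. Put $K=\Phi^\top J\Phi$, which may be indefinite. On the domain $\mathcal D=\{(A,S):S=S^\top\succ-\tfrac\alpha2I\}$, consider

$$\dot A=U\Phi^\top-A,\qquad\dot S=UU^\top-S,\qquad U=(S+\alpha I)^{-1}AJ\Phi. \tag{S.3}$$

The domain is forward invariant, and $\|U\|=O(\|A\|)$ on it, so solutions exist for all positive times. Define

$$\mathcal K=\Big\{(A,S):\begin{pmatrix}\Phi\Phi^\top&A^\top\\A&S\end{pmatrix}\succeq0\Big\},\qquad L=\|S+\alpha I\|_F^2-2\operatorname{Tr}(AJA^\top).$$

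**Lemma 4.** *Assume $k\ge\operatorname{rank}(K-\alpha I)_+$.*

1. *The set $\mathcal K$ is forward invariant. On it, $\dot L\le0$, with equality only at equilibria.*
2. *The function $L$ takes finitely many values on the equilibria. The lowest is attained exactly when $U^\top U=(K-\alpha I)_+$.*
3. *The remaining equilibria form a compact set $\Gamma$. For a sufficiently large integer $\kappa\ge2$, the time-$\log\kappa$ map $\varphi$ satisfies the conditions of Lemma 3 on $\Gamma$.*

*Proof.* 1. The block matrix $\Sigma$ defining $\mathcal K$ obeys

$$\dot\Sigma=\begin{pmatrix}\Phi\\U\end{pmatrix}\begin{pmatrix}\Phi\\U\end{pmatrix}^\top-\Sigma,$$

which proves invariance. By the Schur complement criterion, at each point of $\mathcal K$ there is a $B$ with $A=B\Phi^\top$ and $S\succeq BB^\top$. Put $M=S+\alpha I$. Since $AJ\Phi=MU$,

$$\begin{aligned}\dot L&=2\operatorname{Tr}\big[M(UU^\top-S)\big]-4\operatorname{Tr}(MUU^\top)+4\operatorname{Tr}(MUB^\top)\\&=-2\operatorname{Tr}\big[M(U-B)(U-B)^\top\big]-2\operatorname{Tr}\big[M(S-BB^\top)\big]\le0 .\end{aligned}$$

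Equality forces $U=B$ and $S=UU^\top$, so the point is an equilibrium.

2. The equilibria are the pairs $(U\Phi^\top,UU^\top)$ with $(UU^\top+\alpha I)U=UK$. For $G=U^\top U$, this condition is equivalent to $G(G+\alpha I-K)=0$. Thus $G$ commutes with $K$, and $G=(K-\alpha I)\Pi$, where $\Pi$ projects onto a subspace spanned by eigenvectors of $K$ with eigenvalues above $\alpha$.

At such a point, $L=k\alpha^2-\operatorname{Tr}G^2$. This takes finitely many values. It is lowest exactly when all those eigenvectors are included, which the assumption on $k$ permits.

3. The variables $Z=AJ\Phi$ and $S$ satisfy the closed system

$$\dot Z=UK-Z,\qquad\dot S=UU^\top-S,\qquad U=(S+\alpha I)^{-1}Z .$$

This system is equivariant under $(Z,S)\mapsto(OZR,OSO^\top)$, where $O$ and $R$ are orthogonal and $RK=KR$. By part 2, its equilibria form finitely many orbits of this compact group. On the kernel of the map $(A,S)\mapsto(Z,S)$, the linearization of (S.3) is $-I$. Hence $\Gamma$ is compact, and only finitely many eigenvalues occur among the linearizations at its points.

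At a point of $\Gamma$, there is a $v\ne0$ with $Kv=\lambda v$, $\lambda>\alpha$ and $Uv=0$. Since $\operatorname{rank}U<k$, there is also an $e\ne0$ with $U^\top e=0$. The perturbation $\delta A=ev^\top\Phi^\top$, $\delta S=0$ gives $\delta U=(\lambda/\alpha)ev^\top$. It is therefore an eigenvector of the linearization, with eigenvalue $\lambda/\alpha-1>0$.

Let $\gamma$ be the smallest positive real part among the finitely many eigenvalues. Let $P(z)$ be the spectral projector for the eigenvalues with positive real part. Cauchy's integral formula with fixed contours shows that $P$ is continuous. It also gives a constant $c\in(0,1]$, uniform on $\Gamma$ and independent of $\kappa$, such that $D\varphi$ stretches $\operatorname{ran}P$ by at least $c\kappa^{2\gamma/3}$ and $\ker P$ by at most $c^{-1}\kappa^{\gamma/3}$. Take $\kappa$ large. ∎

## V. PROOFS OF THEOREMS 4 AND 5: ONLINE CONVERGENCE

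**Proof of Theorem 4.** Write $x_t=C^{1/2}u_t+r_t$, with $u_t\in\operatorname{ran}C$ and $r_t\in\ker C$. The running mean of $u_tu_t^\top$ tends to the projector onto $\operatorname{ran}C$. The running mean of $\|r_t\|^2$ tends to zero.

Put $U_t^q=F_t^qC^{1/2}$. Call population $q$ *settled* if $F_t^q$ is bounded and

$$(U_t^q)^\top U_{t'}^q\to G_q\qquad\text{as }t\to\infty,\text{ uniformly for }t\le t'\le2t. \tag{S.4}$$

For a settled population, $\|U_t^q-U_{t'}^q\|\to0$ on these ranges. Hence (S.4) holds for any bounded ratio $t'/t$. Also, the running mean of $\|y_t^q\|^2$ tends to $\operatorname{Tr}G_q$.

The input streams are settled. Fix initial states for which all populations $q<p$ are settled. We show that population $p$ is then settled for almost every $(A_0,M_0)$. Its afferents do not dep on $(A_0,M_0)$, so induction and Fubini's theorem will extend this to the whole stack.

Write $\xi_t=\Psi_tx_t$, where $\Psi_t$ is bounded. The running mean $\bar\theta_t$ of the thresholds tends to $\alpha=\alpha_p$.

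**Step 1: boundedness.** We have $M_t\succeq M_0$ and $M_t\succeq\sum_{\tau\le t}y_\tau y_\tau^\top$. Therefore

$$\|M_t^{-1/2}A_t\|\le\|M_0^{-1/2}A_0\|+\|[\xi_1,\dots,\xi_t]\|=O(\sqrt t).$$

Also $M_t\succeq a_ptI$. So $F_{t+1}^p=M_t^{-1}A_tJ\Psi_{t+1}$ is bounded. It follows that $A_t/t$ and $S_t=M_t/t-\bar\theta_tI\succeq0$ are bounded.

**Step 2: removing upstream rotations.** For each $q<p$, choose a matrix $U^q$ of the same size as $U_t^q$, with $(U^q)^\top U^q=G_q$. Stack these matrices to form $\Phi$. Then $K=\Phi^\top J\Phi=\sum_qw_{pq}G_q$. Take $\kappa$ from Lemma 4, and call $[\kappa^j,\kappa^{j+1}]$ epoch $j$.

Let $\mathcal O$ be the compact group of separate orthogonal transformations of the afferent populations. Its elements commute with $J$. By (S.4) and compactness, there are $O_j\in\mathcal O$ with

$$O_j\Psi_tC^{1/2}\to\Phi\qquad\text{as }j\to\infty, \tag{S.5}$$

uniformly while $t/\kappa^j$ stays in a compact subset of $(0,\infty)$.

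In particular, $O_jO_{j+1}^\top\Phi\to\Phi$. So the distance from $O_jO_{j+1}^\top$ to the stabilizer of $\Phi$ tends to zero. Multiplying each $O_j$ on the left by an element of this stabilizer changes neither this distance nor (S.5). By doing so successively, we arrange that $O_jO_{j+1}^\top\to I$. These choices do not depend on $(A_0,M_0)$.

**Step 3: averaging.** During epoch $j$, use the state $z=(A,S)=(A_tO_j^\top/t,\,S_t)$, and put $\Xi_t=O_j\xi_t\xi_t^\top O_j^\top$. The update (5) at time $t$ becomes

$$z\leftarrow z+\frac1t\big[(H\Xi_t,\ H\Xi_tH^\top)-z\big],\qquad H=(S+\bar\theta_{t-1}I)^{-1}AJ. \tag{S.6}$$

Summation by parts and (S.5) give

$$\sum_{\kappa^j<t\le e^\sigma\kappa^j}\frac{\Xi_t}{t}\to\sigma\,\Phi\Phi^\top,\qquad\text{uniformly for }0\le\sigma\le\log\kappa. \tag{S.7}$$

Because $\Xi_t\succeq0$, taking traces also controls the sums of $\|\Xi_t\|/t$.

For large $j$, (S.6) preserves $\mathcal D$, and $\|H\|=O(\|A\|)$ there. By Gronwall's inequality, orbits that start in a compact subset of $\mathcal D$ stay in a fixed compact subset throughout the epoch.

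Cut the epoch into pieces of length $\delta$ in $\log t$. On each piece, the state moves by $O(\delta)+o(1)$. By (S.7), its increment equals $\delta$ times the vector field (S.3), up to an error $O(\delta^2)+o(1)$. Let $j\to\infty$ and then $\delta\to0$. The error estimate for Euler's method shows that the orbits converge to those of (S.3), uniformly over the epoch and over compact sets of starting points.

The state and its Jacobian with respect to the starting point jointly obey a recursion of the same kind, smooth in the state and affine in $\Xi_t$. The Jacobian is bounded by Gronwall's inequality, so the same argument applies to it.

Let $\varphi_j$ be the map across epoch $j$, followed by the change of frame from $O_j$ to $O_{j+1}$. We have shown that $\varphi_j\to\varphi$ in $C^1$ on compact subsets of $\mathcal D$.

**Step 4: convergence to equilibria.** Let $z_j$ be the state at the start of epoch $j$. In the frame $O_j$, the empirical covariance of $\xi_1,\dots,\xi_{\kappa^j}$ tends to $\Phi\Phi^\top$. Indeed, (S.5) handles the samples with $t\ge\delta\kappa^j$, and the earlier ones contribute $O(\delta)$.

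The joint empirical covariance of $(\xi_t,y_t)$ is positive semidefinite, and the contribution of the initial weights vanishes. Hence every limit point of the bounded sequence $z_j$ lies in $\mathcal K$.

We now use the standard Lyapunov argument for perturbed orbits [18]. Suppose $L(z_j)$ does not converge. Choose a level $l$, strictly between its lower and upper limits, that is not an equilibrium value. Then $L(z_j)\le l<L(z_{j+1})$ infinitely often. A limit point $z$ along these indices satisfies

$$L(z)\le l\le L(\varphi(z))\le L(z).$$

By Lemma 4, $z$ is an equilibrium at level $l$, which is a contradiction.

So $L(z_j)$ converges. Every limit point then satisfies $L(\varphi(z))=L(z)$ and is an equilibrium. Consequently, either $z_j$ approaches $\Gamma$, or every limit point has $U^\top U=(K-\alpha I)_+=G_p$.

**Step 5: excluding $\Gamma$.** If $z_j$ approaches $\Gamma$, then for some $i$ the state $z_i$ lies in the null set given by Lemma 3. This state is an invertible affine function of $(A_t,M_t)$ at $t=\kappa^i$.

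Each single update (5) is a real-analytic map of the connected domain $\{(A,M):M\succ0\}$ into itself. At $A=0$, its derivative is

$$(\delta A,\delta M)\mapsto\big(\delta A+M^{-1}\delta A\,J\xi_t\xi_t^\top,\ \delta M\big).$$

This is invertible when $M$ is a large multiple of $I$. By analyticity, the Jacobian determinant is nonzero almost everywhere. By the inverse function theorem, preimages of null sets are therefore null.

Pulling back through finitely many updates, and taking a countable union over $i$, shows that the initial states attracted to $\Gamma$ form a null set.

**Step 6: conclusion.** Take any other initial state. The limit points of $z_j$ are equilibria. By Step 3, the state therefore varies by $o(1)$ within each epoch, and $z_{j+1}-z_j\to0$. By (S.5), throughout epoch $j$ the matrix $U_t^p$ differs by $o(1)$ from the matrix $U$ of (S.3) evaluated at $z_j$. This proves (S.4) for population $p$ and completes the induction.

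Taking $t'=t$ in (S.4) gives the first assertion of Theorem 4. For the second, the terms containing $r_t$ contribute $o(T)$ to the Frobenius norm, because the filters are bounded. The remaining entries of the error matrix are

$$u_t^\top\big[(U_t^p)^\top U_{t'}^p-G_p\big]u_{t'} .$$

By (S.4), the pairs with $t,t'\ge\delta T$ contribute $o(T^2)$ to the squared norm. All other pairs contribute $O(\delta T^2)$. Let $T\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 5.** Take the stack from Theorem 1, with $k_p=n$ for $p>s$. Since $XX^\top/T\to C$,

$$\frac1T\big\|X^\top\big(Q_\ell-Q(C)\big)X\big\|\to\big\|G_\ell(C)-C^{1/2}Q(C)C^{1/2}\big\|\le\varepsilon .$$

The claim follows from Theorem 4 and the triangle inequality. ∎
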